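\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{defnt}{Definition}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\word}{\operatorname{word}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Characterising Breadth-First and Best-First Delegation\\ through Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy with ranked delegations, a delegation rule decides which casting voter, or guru, receives each delegated vote. Kotsialou and Riley showed that a guru can be harmed by receiving a vote under depth-first delegation, and proposed breadth-first delegation as a remedy. We prove a converse. Consider deterministic rules that are defined on all delegation graphs, do not read the votes, and use every vote that can reach a casting voter. Suppose that such a rule is anonymous, ignores voters who take no part in any delegation chain, and follows a voter's ranking between two identical routes. If neither casting nor receiving a vote can harm a voter in a majority election, then the rule is breadth-first delegation. More generally, when voters may give their delegates arbitrary, possibly equal, grades, the same axioms characterise a family of generalised shortest-path rules, which we call \emph{best-first delegation}. We do not assume that a rule is local, is confluent or compares paths. All three properties follow from the axioms.
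\end{abstract}

\section{Introduction}\label{sec:intro}

In liquid democracy, a voter may cast her own vote or pass it to someone she trusts, who may pass it on in turn. The person who finally casts the vote is her \emph{guru}. The idea has been put into practice by platforms such as LiquidFeedback \citep{LF} and Google Votes \citep{GV}. A vote is lost if it meets an abstainer or a cycle, so it is useful to let each voter rank several delegates. A vote may then be able to reach many casting voters, and a \emph{delegation rule} must choose one.

This choice affects the incentive to take part. \citet{KR} formulated two requirements: casting a vote should never harm the voter who casts it (\emph{cast participation}), and receiving a vote should never harm the guru (\emph{guru participation}). They showed that depth-first delegation violates the second. They also introduced breadth-first delegation, which sends each vote along a shortest chain and satisfies both in majority elections. It does so at a price, since it consults the rankings only to break ties. They left open which other rules provide the same incentives. One might hope for a rule that gives the rankings more weight, or one that steers votes away from powerful gurus.

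We answer this question for rules that satisfy three basic axioms. \emph{Anonymity} says that names do not matter. \emph{Independence} says that deleting a voter who cannot reach a casting voter, or a casting voter whom nobody nominates, affects nobody else. \emph{Respect for rankings} concerns only elections in which one voter chooses between two identical routes: her ranking must decide, whether or not her two delegates nominate her in return. Throughout, rules are deterministic, are defined for ballots of every length, do not read the votes, and use every vote that can reach a casting voter.

\begin{itemize}
\item With ranked ballots, breadth-first delegation is the \emph{only} rule that satisfies the three basic axioms together with cast and guru participation for simple majority (Theorem~\ref{thm:bfd}). None of the five axioms can be dropped.
\item With graded ballots, in which a voter grades her delegates freely and ranks those of equal grade, the five axioms hold exactly for the \emph{best-first} rules (Theorem~\ref{thm:main}). Such a rule sends each vote along a chain that is best in a fixed order on sequences of grades.
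\end{itemize}

No axiom asks for short chains. Indeed, depth-first delegation satisfies all of them except guru participation. The difficulty in the proof is that participation gives only inequalities between vote totals. It allows a newcomer to pull votes towards her guru from anywhere in the graph. We exclude such effects by embedding an arbitrary election in a symmetric one, where anonymity forces the inequalities to be tight.

The paper is organised as follows. The rest of this section covers related work and preliminaries. Sections~\ref{sec:rules} and~\ref{sec:part} define delegation rules and the axioms. Section~\ref{sec:best} introduces best-first delegation, and Section~\ref{sec:main} proves the general characterisation. Section~\ref{sec:bfd} treats ranked ballots, and Section~\ref{sec:con} concludes.

\subsection{Related work}

The closest work is that of \citet{Brill}. They study \emph{sequence rules}, which choose a chain using a fixed order on sequences of ranks, and \emph{confluent} rules, under which all votes passing through a voter leave her by the same edge. They prove that every confluent sequence rule satisfies guru participation. They also characterise breadth-first delegation as the only confluent sequence rule that orders sequences of equal length lexicographically. These results assume that the rule compares paths. In comparison, we start from arbitrary rules and derive both the order and confluence. Their rules MinSum and Leximax satisfy guru participation without contradicting Theorem~\ref{thm:bfd}, because they use numerical ranks, which change when an abstainer is struck from a ballot. Once ranks are read as grades, both extend to best-first rules.

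\citet{BS} show that seven properties of ranked delegation are incompatible. These include forms of guru participation and of copy-robustness, and \citet{US} give an anonymous fractional rule that satisfies versions of both. \citet{CGN} and \citet{TCE} test particular procedures against participation axioms. \citet{Golz} resolve multiple delegations so as to minimise the largest voting weight. None of these works determines all the rules that satisfy participation.

Our monotonicity conditions on orders are close to those in Theorem~6 of \citet{Brill}, and similar conditions are familiar in network routing \citep{Sob,LeRoux}. \citet{LTZ} characterise shortest-path routing, assuming that the output is a tree and that a selected path survives the deletion of edges outside it. We make neither assumption. Finally, our proof borrows three ideas: the three-voter cycle in the counterexample of \citet{KR}, the embedding of graphs in Cayley graphs by Sidon sets \citep{BabaiSos}, and the lemma of \citet{Higman}.

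\subsection{Preliminaries}

Fix an infinite set of potential voters and a non-empty set $\Lambda$ of \emph{grades}. An \emph{election} $E$ has a finite set of voters, some of whom are \emph{casting} voters. Every other voter has a \emph{ballot}. It consists of a set of other voters, called her \emph{nominees}, a grade for each nominee, and a strict ranking of the nominees within each grade. A voter with an empty ballot \emph{abstains}. When $|\Lambda|=1$, a ballot is just a ranking of some of the other voters, and we speak of \emph{ranked ballots}. A larger set of grades can express levels of trust.

For a set $U$ of voters, $E[U]$ is obtained by deleting all other voters from the election and from every ballot. The remaining grades and relative rankings are kept. We write $E-j$ for the election obtained by deleting $j$ alone. We write $E_{-j}$ for the election in which $j$ abstains but stays on the ballots of others.

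A \emph{word} is a finite sequence of grades. The empty word is $\varepsilon$, the set of non-empty words is $\Lambda^+$, and $xs$ is the word $s$ preceded by the grade $x$.

\section{Delegation chains and delegation rules}\label{sec:rules}

A \emph{chain} of a voter $v$ is a sequence of distinct voters that starts with $v$, ends with a casting voter, and in which each voter nominates the next. Its word lists the grades of these nominations. A casting voter has only the trivial chain, with word $\varepsilon$. An election is \emph{connected} if every voter has a chain.

\begin{defnt}
A \emph{delegation rule} $d$ assigns, in every election $E$ and to every voter $v$ who has a chain, a \emph{guru} $d_E(v)$, who is the last voter of some chain of $v$. The \emph{weight} $w_E(c)$ of a casting voter $c$ is the number of voters assigned to $c$, including $c$ herself.
\end{defnt}

The total weight is therefore the number of voters who have a chain. We will build elections from the following pieces.

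\begin{defnt}
A \emph{line} with word $s_1\dots s_k\in\Lambda^+$ consists of voters $u_1,\dots,u_k$. Its \emph{end} $u_k$ casts, and each other $u_i$ nominates only $u_{i+1}$, with grade $s_{i+1}$. Its \emph{head} $u_1$ is nominated with grade $s_1$ by one voter outside the line, its \emph{owner}. There are no other nominations of its voters. A line whose owner has been deleted is \emph{orphaned}.

A \emph{star} is an election that consists of one voter and one or more lines that she owns. A \emph{fork} is a star with two lines that have the same word, except that each non-casting head may also nominate the owner, with any grade and in any position.
\end{defnt}

When we speak of the rank of a line, we mean the rank of its head on the owner's ballot. Every rule assigns the $k$ voters of a line to its end. We call $w_E(u_k)-k$ the \emph{excess} of the line, and say that the line is \emph{taken} if its excess is positive.

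\begin{defnt}
A delegation rule satisfies
\begin{enumerate}[(a)]
\item \emph{anonymity} if renaming the voters renames their gurus accordingly;
\item \emph{independence} if deleting a voter who has no chain, or a casting voter whom nobody nominates, changes no other voter's guru;
\item \emph{respect for rankings} if, in every fork, the owner is assigned to the end of the higher-ranked line.
\end{enumerate}
\end{defnt}

\section{Cast and guru participation}\label{sec:part}

We impose the two properties of \citet{KR} for a single voting rule, simple majority. Each casting voter supports Yes or No. Yes wins if its supporters have more weight than those of No, and otherwise No wins.

\begin{defnt}
Consider the following condition on a voter $j$ with guru $i=d_E(j)$: however the casting voters vote, if the alternative supported by $i$ wins in $E_{-j}$, then it wins in $E$. A rule satisfies \emph{cast participation} if the condition holds in every election for every casting voter $j$. It satisfies \emph{guru participation} if the condition holds in every election for every non-casting voter $j$ who has a chain.
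\end{defnt}

We call these two properties and the previous three \emph{the five axioms}. Participation enters the characterisation only through the next lemma.

\begin{lemma}\label{lem:weights}
A rule that satisfies independence, cast participation and guru participation has the following properties.
\begin{enumerate}[{\rm(P}1{\rm)}]
\item If $E$ and $E-j$ are connected, then $w_E(c)\le w_{E-j}(c)$ for every casting voter $c\ne d_E(j)$.
\item Let $j$ be a non-casting voter with a chain, and let $c$ be a casting voter. If $w_E(c')\le w_{E-j}(c')$ for every casting voter $c'\ne c$, then $d_E(j)=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence, $E_{-j}$ and $E-j$ have the same weights. Let $i=d_E(j)$ support Yes. We claim that the margin of Yes over No is at least as large in $E$ as in $E_{-j}$. Otherwise, add casting voters whom nobody nominates, with votes chosen to make the margin in $E_{-j}$ equal to $1$. By independence no other weight changes. Yes now wins in $E_{-j}$ and loses in $E$, which is a contradiction.

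For (P1), let $c$ alone support No. The total weight rises by exactly one when $j$ joins, so any rise in the weight of $c$ would lower the margin. For (P2), suppose that $i\ne c$ and let $i$ alone support Yes. When $j$ joins, the total weight rises and the weight of $i$ does not, so the margin falls.
\end{proof}

\begin{lemma}\label{lem:lines}
Suppose that {\rm(P1)} holds, and let $E$ be connected.
\begin{enumerate}[(a)]
\item If $E^+$ is obtained by adding lines that are orphaned or owned by non-casting voters of $E$, then $w_{E^+}(c)\le w_E(c)$ for every casting voter $c$ of $E$.
\item If $E-v$ is connected and a line owned by $v$ is taken in $E$, then $v$ is assigned to its end.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), delete the voters of each added line in turn, from head to end. Every election on the way is connected, and every deleted voter is assigned to the end of her line. So (P1) applies at each step. For (b), the line has excess zero in $E-v$. Its end therefore loses weight when $v$ is deleted, and by (P1) it is the guru of $v$.
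\end{proof}

\section{Introducing best-first delegation}\label{sec:best}

We read $s\succeq t$ as ``$s$ is at least as good as $t$'', with strict part $\succ$ and equivalence $\sim$.

\begin{defnt}
A complete and transitive relation $\succeq$ on $\Lambda^+$ is an \emph{admissible order} if, for all $s,t\in\Lambda^+$ and $x\in\Lambda$:
\begin{enumerate}[(O1)]
\item if $s\sim t$, then $s$ and $t$ begin with the same grade;
\item if $s\succeq t$, then $xs\succeq xt$;
\item $s\succ xs$.
\end{enumerate}
\end{defnt}

We regard $\varepsilon$ as better than every other word. By (O2), the class $x\alpha$ is well defined for every equivalence class $\alpha$. The \emph{value} $\val(v)$ of a voter who has a chain is the best class containing the word of one of her chains. If $v$ nominates $a$ with grade $x$ and $a$ has a chain, the \emph{offer} of $a$ to $v$ is $x\val(a)$. By (O1), all best offers to $v$ come from nominees of one grade. The highest-ranked nominee who makes a best offer is the \emph{parent} of $v$.

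\begin{defnt}
The \emph{best-first rule} $\beta$ of an admissible order follows parents from $v$ until it reaches a casting voter $\beta_E(v)$. We call this sequence of voters the \emph{selected chain} of $v$, and write $\word(v)$ for its word.
\end{defnt}

The first part of the next lemma shows that this rule is well defined.

\begin{lemma}\label{lem:basic}
The following hold for every admissible order.
\begin{enumerate}[(a)]
\item The value of a non-casting voter $v$ with a chain equals her best offer. Values strictly improve along her selected chain, and $\word(v)\in\val(v)$.
\item Deleting voters improves no value. If $U$ contains the selected chain of $v$, then this is also her selected chain in $E[U]$.
\item Suppose that every voter $u$ has a chain with word in a class $\nu(u)$, and that $\nu(u)\succeq x\nu(u')$ whenever $u$ nominates $u'$ with grade $x$. Then $\nu=\val$.
\end{enumerate}
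\end{lemma}

\begin{proof}
(a) Let $v$ nominate $a$ with grade $x$, and let $s$ be the word of a best chain of $a$. If this chain avoids $v$, then $v$ has a chain with word $xs$. Otherwise she has a chain whose word is a proper suffix of $xs$, which is better by (O3). So her value is at least as good as every offer. Conversely, by (O2), no chain of $v$ is better than the offer of its second voter. The other claims now follow from (O3) and (O2).

(b) Deletion creates no chains. The voters on the selected chain keep their values, and all other offers to them stay the same, worsen or disappear. So they keep their parents.

(c) By (O2) and induction on length, no chain of $u$ has a word better than $\nu(u)$.
\end{proof}

\begin{example}\label{ex:bfd}
With ranked ballots, a word is determined by its length. By (O3) there is exactly one admissible order, in which shorter words are better. The parent of $v$ is the highest-ranked of her nominees who are closest to a casting voter. Her selected chain is thus the lexicographically first of her shortest chains. This is breadth-first delegation.
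\end{example}

\begin{example}
Let $\Lambda=\{1,2,\dots\}$. Preferring words with a smaller sum, and breaking ties lexicographically, gives an admissible order. So does comparing words lexicographically after sorting their grades in decreasing order, with the same tie-breaking. When grades are ballot positions, these orders give the rules MinSum and Leximax of \citet{Brill}. The plain lexicographic order, which gives depth-first delegation, violates (O3) because it prefers $(1,2)$ to $(2)$.
\end{example}

\begin{lemma}\label{lem:suff}
Every best-first rule satisfies the five axioms.
\end{lemma}

\begin{proof}
Anonymity is immediate, and independence follows from Lemma~\ref{lem:basic}(b). In a fork, the owner's offer to a head is worse than the head's own route, by (O3). The two heads therefore make equal offers, and the higher-ranked one is the parent.

For participation, we argue as in \citet{KR}. Let $i=\beta_E(j)$. The selected chain of a voter whose guru is not $i$ avoids $j$, so she keeps her guru when $j$ abstains. Hence, when $j$ joins, the total weight rises and no casting voter other than $i$ gains weight. The side of $i$ gains weight and the other side does not.
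\end{proof}

We will use induction along an admissible order, which the next lemma justifies.

\begin{lemma}\label{lem:well}
For a finite set $\Lambda_0\subseteq\Lambda$, an admissible order has no infinite strictly improving sequence of words in $\Lambda_0^+$.
\end{lemma}

\begin{proof}
Higman's lemma states that, in every infinite sequence of words over a finite alphabet, some word is a subsequence of a later word \citep{Higman}. Given an infinite sequence, keep infinitely many words with the same last grade, and apply the lemma to these words without that grade. We obtain a word $s$ and a later word $t$ that arises by inserting grades before the last grade of $s$. Build both words from the right, using (O2) for a common grade and (O3) for an inserted one. This gives $s\succeq t$.
\end{proof}

\section{From participation to best-first delegation}\label{sec:main}

In the lemmas of this section, $d$ is a rule that satisfies the five axioms. Weights and assignments always refer to $d$.

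\subsection{Finding the order}

In a star exactly one line is taken, and we say that it \emph{wins}. Define $s\succeq t$ if there is a star with two lines, with words $s$ and $t$, in which the line with word $s$ wins.

\begin{lemma}\label{lem:order}
The relation $\succeq$ is an admissible order. In a star with two lines, the line with the better word wins. If the words are equivalent, the higher-ranked line wins.
\end{lemma}

\begin{proof}
The relation is complete, and a strictly better word wins by definition. By anonymity, the winner of a two-line star depends only on the two words and, if they begin with the same grade, on their ranking. This gives (O1).

In any star, say that one line \emph{beats} another if it wins when only these two are kept. By Lemma~\ref{lem:lines}(a), the winner of a star beats every other line. So if $S$ beats $T$ and $T$ beats $U$ in a three-line star, then $S$ wins and $S$ beats $U$. If $s\succeq t\succeq u$, we can rank three lines with these words so that the first beats the second and the second beats the third. Hence $\succeq$ is transitive.

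Next, suppose that $s\sim t$ and that $s$ loses to $t$ when ranked above it. Respect for rankings gives $s\ne t$, so $s$ wins when ranked below $t$. In the star with lines ranked $s,t,s$, the third line beats the second, which beats the first. So the third beats the first, contrary to respect for rankings.

\emph{Proof of (O3).} Suppose that $xs$ beats $s$ in some two-line star. Take voters $v_0,v_1,v_2$, with indices modulo $3$. Each $v_i$ owns a line with word $s$ and nominates $v_{i+1}$ with grade $x$, the two options being ranked as in that star. By anonymity the three lines have equal excess, so all are taken. By Lemma~\ref{lem:lines}(b), $v_2$ is assigned to the end of her own line. Delete $v_2$ and then her orphaned line. The line of $v_0$ remains taken, by (P1) and Lemma~\ref{lem:lines}(a). But what remains is the original star, in which that line loses.

\emph{Proof of (O2).} Suppose that $s\succeq t$ and $xt\succ xs$. Let a voter $a$ own lines $S$ and $T$ with words $s$ and $t$, ranked so that $S$ wins in her star. Form $E$ by adding a voter $j$ who nominates $a$ with grade $x$ and owns a line $Q$ with word $xt$, ranked below $a$. Form $E^+$ by giving $j$ a further line $R$ with word $xt$, ranked above $a$. In each election the excesses of these lines sum to $2$. Lemma~\ref{lem:lines}(a) gives three bounds.
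\begin{itemize}
\item Removing $S$ from $E$ leaves a star in which $Q$ loses. So $Q$ has excess $0$ in $E$ and $E^+$.
\item Removing $T$ from $E$ leaves a star in which $Q$ wins. So $S$ has excess at most $1$ in $E$ and $E^+$.
\item Removing $S$ and $Q$ from $E^+$ leaves a star in which $R$ wins. So $T$ has excess at most $1$ in $E^+$.
\end{itemize}
By Lemma~\ref{lem:lines}(b), at most one of $S$ and $T$ is taken in each election. Hence $R$ is taken in $E^+$, and $j$ is assigned to its end. Deleting $j$, $Q$ and $R$ therefore cannot lower the excess of $T$. This deletion leaves the star of $a$, so $T$ is not taken in $E^+$. As $a$ can reach only the ends of $S$ and $T$, the line $S$ is taken in $E^+$, and so also in $E$. Then $T$ is not taken in $E$, and the excesses in $E$ sum to at most $1$. This is a contradiction.
\end{proof}

\subsection{Determining the weights}

Let $\beta$ be the best-first rule of this order. Values, parents and selected chains refer to $\beta$. We want to prove that $d=\beta$. An election uses finitely many grades, and our constructions introduce no new ones. We may thus restrict attention to a finite set of grades. By Lemma~\ref{lem:well}, the classes of words are then well ordered from best to worst.

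Fix a class $\alpha$ of non-empty words. A voter is \emph{early} if her value is better than $\alpha$, and \emph{critical} if her value is $\alpha$. For a casting voter $c$, let $e_E(c)$ and $k_E(c)$ count the early and the critical voters $v$ with $\beta_E(v)=c$. For $m\ge0$, consider the statement
\[
S(\alpha,m):\qquad w_E(c)\ \ge\ e_E(c)+\min\{m,k_E(c)\}\quad\text{for all $E$ and all casting voters $c$.}
\]
By independence, it suffices to prove this for connected elections.

\emph{In Lemmas~\ref{lem:prune}--\ref{lem:many} we assume $S(\alpha,0)$.} The \emph{surplus} $r_E(c)=w_E(c)-e_E(c)$ is then non-negative. An \emph{$\alpha$-election} is one in which every voter is early or critical. Its total surplus equals its number of critical voters. In an $\alpha$-election, a critical voter lies on no other voter's selected chain. Deleting her therefore leaves an $\alpha$-election with the same function $e$ and the same remaining selected chains.

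Our first tool lets us delete voters without losing track of a large weight. For a casting voter $c$ of a connected election, a \emph{$c$-split} is a partition $(X,Y)$ of the voters such that every $y\in Y$ is early and has $\beta(y)\ne c$.

\begin{lemma}\label{lem:prune}
Let $(X,Y)$ be a $c$-split of $E$ with $w_E(c)\ge|X|$. Suppose that $Y'\subseteq Y$, that $E'=E[X\cup Y']$ is connected, and that $(X,Y')$ is a $c$-split of $E'$. Then every voter of $X$ is assigned to $c$ in $E'$.
\end{lemma}

\begin{proof}
We first show that $X$ is exactly the set of voters assigned to $c$ in $E$. We have
\[
|Y|\ \ge\ \sum_{c'\ne c}w_E(c')\ \ge\ \sum_{c'\ne c}e_E(c')\ \ge\ |Y|.
\]
So $w_E(c)=|X|$ and $w_E(c')=e_E(c')$ for all $c'\ne c$. Moreover, $Y$ is the set of all early voters whose selected chains do not end at $c$, and these chains lie in $Y$. For $u\in X\setminus\{c\}$ they survive in $E-u$. Thus $w_{E-u}(c')\ge e_{E-u}(c')\ge w_E(c')$ for all $c'\ne c$, and (P2) assigns $u$ to $c$. This accounts for the whole weight of $c$.

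Now delete the voters of $Y\setminus Y'$ one at a time, from the worst value in $E$ to the best. Consider an intermediate election $F$, and let $R$ be the set of those voters not yet deleted. The voters of $R$ keep their selected chains. Since $E'$ is connected, so is $F$. Each $y\in Y'$ is early in $F$ because she is early in $E'$. If her selected chain in $F$ ended at $c$, it would avoid $R$ and so be her selected chain in $E'$, contrary to the hypothesis. Hence $(X,Y'\cup R)$ is a $c$-split of $F$.

If $w_F(c)\ge|X|$, the first paragraph shows that the next voter to be deleted is not assigned to $c$. By (P1), the inequality survives her deletion. It therefore holds in $E'$, and we apply the first paragraph once more.
\end{proof}

We can now treat one critical voter in an otherwise arbitrary $\alpha$-election.

\begin{lemma}\label{lem:single}
If $j$ is the only critical voter of an $\alpha$-election $E$, then $r_E(\beta_E(j))=1$.
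\end{lemma}

\begin{proof}
Let $a$ be the parent of $j$ and let $c=\beta_E(j)$. Let $B$ be the set of nominees $b$ of $j$ with $\beta_E(b)\ne c$, and let $x_b$ be the grade that $j$ gives to $b$. Form $E^+$ as follows.
\begin{itemize}
\item Give each non-casting voter $v$ with $\beta_E(v)\ne c$ a line $L_v$ with word $\word(v)$, ranked first in its grade.
\item If $a$ does not cast, give her a line $L_a$ with word $\word(a)$, ranked last in its grade.
\item Give $j$ a line $H$ with word $\word(j)$, ranked immediately below $a$. Then, for each $b\in B$, give her a line $H_b$ with word $x_b\word(b)$, ranked immediately above $b$.
\end{itemize}
For a casting voter $v$, put $L_v=\emptyset$. No new line has a word better than its owner's value, so no value changes, by Lemma~\ref{lem:basic}(c). All new voters are early. Each voter $v$ in the first item now has the head of $L_v$ as her parent, and all other old voters keep their parents. In particular, $e_{E^+}(c)=e_E(c)$. By Lemma~\ref{lem:lines}(a), it suffices to show that the single unit of surplus in $E^+$ is at $c$.

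Suppose that it is at $c^*\ne c$. Let $Z$ be the set of early voters whose selected chains in $E^+$ end at $c^*$, and let $X=Z\cup\{j\}$. Then $X$ and its complement form a $c^*$-split, and $w_{E^+}(c^*)=|X|$. One of the following four cases holds. In each we choose a set $Y'$ and examine $E'=E^+[X\cup Y']$.
\begin{enumerate}[(1)]
\item $Z=H$. Take $Y'=\{a\}\cup L_a$. Then $E'$ is a fork in which $a$ is ranked above $H$.
\item $Z=\{b\}\cup L_b$ for some $b\in B$. Take $Y'=H_b$. Then $E'$ is a fork in which $H_b$ is ranked above $b$.
\item $Z=H_b$ for some $b\in B$. Take $Y'=H$. Then $E'$ is a star. Since $a$ is the parent of $j$, either $H$ has the better word, or the words are equivalent and $H$ is ranked higher.
\item $j$ nominates nobody in $Z$. Take $Y'=H$. Then $j$ has no chain to $c^*$ in $E'$.
\end{enumerate}
In each case $E'$ is connected. The voters of $Y'$ are early in $E'$ and can reach $c^*$ only through $j$, who is not early. So $(X,Y')$ is a $c^*$-split, and Lemma~\ref{lem:prune} assigns $j$ to $c^*$ in $E'$. This contradicts respect for rankings in (1) and (2), Lemma~\ref{lem:order} in (3), and the definition of a delegation rule in (4).
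\end{proof}

Several critical voters could still influence each other. The next lemma uses symmetry to control this. Call a voter \emph{anchored} if her parent is the head of a line that she owns, and call that line her \emph{anchor}.

\begin{lemma}\label{lem:anchor}
In an $\alpha$-election, the anchor of an anchored critical voter is taken, and she is assigned to its end.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_n$ be the critical voters of the election $E$, with $v_1$ anchored. Let $B$ be the set of early voters.

\emph{Step 1: a symmetric election.} Put $M=2^{n+1}$ and $z_i=2^i$. The differences $z_i-z_l$ for $i\ne l$ are non-zero and pairwise distinct modulo $M$. The election $E^*$ has voters $\ZZ_M\cup(B\times\ZZ_M)$. For $t\in\ZZ_M$, define
\[
\phi_t(v_i)=t+z_i,\qquad \phi_t(b)=(b,t)\quad(b\in B).
\]
The voter $(b,t)$ casts if $b$ does, and otherwise has the image of the ballot of $b$ under $\phi_t$. A voter $y\in\ZZ_M$ has the union, over $i=1,\dots,n$, of the images of the ballots of $v_i$ under $\phi_{y-z_i}$. Within each grade she ranks the nominees coming from $v_1$ first, then those from $v_2$, and so on, each group in its original order. The choice of the $z_i$ ensures that no nominee occurs twice. It also ensures that a nomination from $z_i$ to $z_l$ can only come from $\phi_0$. So the image of $\phi_0$ induces a copy of $E$.

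Every chain of $E$ has an image under each $\phi_t$, and every nomination in $E^*$ is the image of a nomination in $E$. By Lemma~\ref{lem:basic}(c), the voter $(b,t)$ has the value of $b$, and each $y\in\ZZ_M$ has value $\alpha$. Since the ballot of $v_1$ is placed first, each $y$ is anchored by a copy $L_y$ of the anchor of $v_1$.

\emph{Step 2: deleting critical voters.} Translation by any element of $\ZZ_M$ is an automorphism of $E^*$. By anonymity, the surplus is constant on each orbit of casting voters. Each orbit has size $M$ and the total surplus is $M$. Hence every surplus is $0$ or $1$.

For a non-empty set $Z\subseteq\ZZ_M$, let $E^*_Z$ be obtained by deleting the critical voters outside $Z$. Suppose that all surpluses are $0$ or $1$ and we delete one critical voter. The total surplus falls by one. By (P1), only the surplus of her guru can fall, and it can fall by at most one. Therefore no surplus rises. It follows by induction that all surpluses in every $E^*_Z$ are $0$ or $1$, and that they never rise as $Z$ shrinks. By Lemma~\ref{lem:single}, $L_y$ is taken in $E^*_{\{y\}}$. Hence $L_y$ is taken in $E^*_Z$ for every $y\in Z$.

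\emph{Step 3: returning to $E$.} Start from $E^*_Z$ with $Z=\{z_1,\dots,z_n\}$. Delete the voters $(b,t)$ with $t\ne0$ who are not on any of $L_{z_1},\dots,L_{z_n}$, from the worst value to the best. All remaining voters keep their selected chains, so each election on the way is an $\alpha$-election with total surplus $n$. The excess of $L_{z_i}$ is the surplus of its end. While all $n$ lines are taken, each therefore has excess exactly one. By Lemma~\ref{lem:lines}(b), its end is then assigned only the voters of the line and its owner. So the next voter to be deleted is assigned elsewhere, and by (P1) all $n$ lines remain taken.

What remains is the copy of $E$ with the additional lines $L_{z_2},\dots,L_{z_n}$. By Lemma~\ref{lem:lines}(a), the anchor of $v_1$ is taken in $E$. By Lemma~\ref{lem:lines}(b), she is assigned to its end.
\end{proof}

To pass from $\alpha$-elections to all elections, we add anchors.

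\begin{observation}\label{ob:complete}
Let $T$ be a set of critical voters of a connected election $E$. Form $E^T$ by giving every non-early voter outside $T$ a line with word in $\alpha$, ranked first in its grade. Then $E^T$ is an $\alpha$-election. The owners of the new lines are critical and are anchored by them. The early voters of $E$ and the voters of $T$ keep their selected chains.
\end{observation}

\begin{proof}
Apply Lemma~\ref{lem:basic}(c), giving each early voter her old value, each other old voter the value $\alpha$, and each new voter the class of her only chain. The inequalities hold because offers from old early voters are unchanged, while offers from the other old voters are worse than $\alpha$ by (O3). The latter offers are best for nobody, which gives the claims about parents.
\end{proof}

\begin{lemma}\label{lem:one}
$S(\alpha,1)$ holds.
\end{lemma}

\begin{proof}
Let $j$ be a critical voter of a connected election $E$, and let $c=\beta_E(j)$. Form $F$ from $E^{\{j\}}$ by giving $j$ a line $H$ with word in $\alpha$, ranked last in its grade. This changes no selected chain. By Lemma~\ref{lem:lines}(a), it suffices to show that $r_F(c)\ge1$.

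Every critical voter $v\ne j$ has a new anchor, whose end we call $p_v$. By Lemma~\ref{lem:anchor}, each $p_v$ has a unit of surplus. One further unit remains. Suppose that it is at $c^*\ne c$. Delete, one at a time, the critical voters $v\ne j$ with $p_v\ne c^*$. By Lemma~\ref{lem:anchor}, each is assigned to $p_v$ when she is deleted. So the surplus of $c^*$ never falls.

If $c^*$ is none of the $p_v$, then $j$ is the only critical voter left, and we contradict Lemma~\ref{lem:single}. Otherwise two critical voters $j$ and $v$ remain, and $c^*=p_v$ has surplus $2$. Let $X$ consist of $j$, $v$ and the anchor of $v$. Lemma~\ref{lem:prune}, with $Y'=H$, assigns $j$ to $p_v$ in $F[X\cup H]$. But in that $\alpha$-election $j$ is anchored by $H$, since any offer from $v$ is worse than $\alpha$. This contradicts Lemma~\ref{lem:anchor}.
\end{proof}

\begin{lemma}\label{lem:many}
For $m\ge2$, $S(\alpha,m-1)$ implies $S(\alpha,m)$.
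\end{lemma}

\begin{proof}
We need only consider a connected election $E$ and a casting voter $c$ with $k_E(c)\ge m$. Let $T$ consist of $m$ critical voters whose selected chains end at $c$. Put $F=E^T$ and $b=e_F+k_F$. Then $k_F(c)=m$, and $k_F(c')\le1$ for $c'\ne c$. By Lemma~\ref{lem:lines}(a), it suffices to show that $w_F(c)\ge b(c)$.

By $S(\alpha,m-1)$, we have $w_F(c)\ge b(c)-1$ and $w_F(c')\ge b(c')$ for $c'\ne c$. The functions $w_F$ and $b$ have the same sum. So if the claim fails, there is a casting voter $c^*\ne c$ such that
\[
w_F(c)=b(c)-1,\qquad w_F(c^*)=b(c^*)+1,\qquad w_F(c')=b(c')\ \text{ otherwise.}
\]
Let $u$ be a voter of $T$, or a non-casting voter with $\beta_F(u)=c^*$. Deleting $u$ leaves intact every selected chain that does not end at $c^*$, except her own if $u\in T$. Applying $S(\alpha,m-1)$ to $F-u$ gives $w_{F-u}(c')\ge w_F(c')$ for all $c'\ne c^*$. By (P2), $u$ is assigned to $c^*$. Hence $w_F(c^*)\ge b(c^*)+m$, which contradicts $m\ge2$.
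\end{proof}

\subsection{The characterisation}

\begin{theorem}\label{thm:main}
For every non-empty set of grades, a delegation rule satisfies anonymity, independence, respect for rankings, cast participation and guru participation if and only if it is the best-first rule of an admissible order. This order is unique.
\end{theorem}

\begin{proof}
Best-first rules satisfy the axioms by Lemma~\ref{lem:suff}. The order of such a rule is determined by its winners in two-line stars.

Conversely, let $d$ satisfy the axioms, and let $\beta$ be as above. We prove $S(\alpha,m)$ for all $m$ by well-founded induction on $\alpha$. Assume these statements for all better classes. To prove $S(\alpha,0)$, consider the early voters whose selected chains end at $c$. If $c$ is the only one, the claim is trivial. Otherwise let $\alpha'\succ\alpha$ be the worst of their values, and apply $S(\alpha',m)$ with $m$ large. Lemmas~\ref{lem:one} and~\ref{lem:many} now give $S(\alpha,m)$ for every $m$.

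Given $E$ and $c$, apply these statements to the worst value among the voters whose selected chains end at $c$. They show that $c$ has at least as much weight under $d$ as under $\beta$. The totals agree, so $d$ and $\beta$ have the same weights in every election. Finally, let $u$ be a non-casting voter with a chain. By Lemma~\ref{lem:basic}(b), deleting $u$ lowers the weight of no casting voter other than $\beta_E(u)$. By (P2), $d_E(u)=\beta_E(u)$.
\end{proof}

The axioms therefore leave a rule no way to react to the weight that a guru has accumulated.

\begin{corollary}\label{cor:local}
Let $d$ satisfy the five axioms.
\begin{enumerate}[(a)]
\item The rule is confluent: one can choose a single nominee for each non-casting voter with a chain so that following these choices leads every such voter to her guru.
\item The rule is local: the guru of $v$ depends only on the election induced by the voters reachable from $v$.
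\item For every $n\ge1$, there is an election with $2n+1$ voters in which $d$ gives one guru weight $n+1$, although the votes can be assigned so that no weight exceeds $2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), choose the parents. Part (b) follows from Lemma~\ref{lem:basic}(b). For (c), take casting voters $c_0,\dots,c_n$ and $n$ further voters, the $i$-th of whom ranks $c_0$ above $c_i$ in one grade. A best-first rule assigns all of them to $c_0$, whereas each could be assigned to her second choice.
\end{proof}

\section{Breadth-first versus all other delegation rules}\label{sec:bfd}

We now return to the ballots of \citet{KR}.

\begin{theorem}\label{thm:bfd}
With ranked ballots, breadth-first delegation is the only delegation rule that satisfies anonymity, independence, respect for rankings, cast participation and guru participation. For each of these axioms, some other rule satisfies the remaining four.
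\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Example~\ref{ex:bfd}. For the second, we give a rule for each omitted axiom. As in Lemma~\ref{lem:suff}, the participation condition holds for $j$ whenever her abstention changes no guru of a voter assigned to someone other than $d_E(j)$.

\emph{Guru participation.} Depth-first delegation selects the lexicographically first chain of each voter. It satisfies the three basic axioms. When a casting voter abstains, only the chains that end at her disappear, so cast participation holds.

\emph{Cast participation.} Give all nominations of a voter the grade $1+q$, where $q$ is the number of casting voters she nominates. Then apply the best-first rule of the MinSum order. The basic axioms hold, as the two lines of a fork receive the same word. The abstention of a non-casting voter changes no remaining grade, so guru participation holds. The rule differs from breadth-first delegation when $j$ ranks $a$ above $b$, voter $a$ nominates two casting voters, and $b$ nominates a third.

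\emph{Independence.} Use MinSum with ballot positions as grades. This rule is anonymous. Abstention changes no position, so both participation properties hold. In a fork with lines of length $k$, the first line has sum at most $k+1$ and the second has sum at least $k+1$. So the first is selected.

\emph{Anonymity.} Fix a potential voter $c^\circ$. If $c^\circ$ casts and is nominated by at least two voters, assign to her everyone who has a chain to her. Use breadth-first delegation for all other voters and in all other elections. The exception never applies in a fork, and independence holds. Abstention cannot trigger the exception. Suppose that it applies and $j$ abstains. If $j$ can reach $c^\circ$, then no voter with another guru has a chain through $j$. Otherwise the voters assigned to $c^\circ$ stay the same, and Lemma~\ref{lem:basic}(b) covers the rest. So both participation properties hold.

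\emph{Respect for rankings.} Reverse every ballot and apply breadth-first delegation.
\end{proof}

It also matters that the heads of a fork may nominate the owner. Give mutual nominations grade $1$ and all others grade $2$, and apply the best-first rule of the MinSum order. The resulting rule is not breadth-first delegation. Yet it satisfies the other four axioms, and it respects rankings in every fork without mutual nominations.

\section{Conclusion and future work}\label{sec:con}

Breadth-first delegation was proposed as one way to protect gurus from the votes they receive. We have shown that, for ranked ballots, it is the only way among deterministic rules that satisfy anonymity, independence and respect for rankings. A designer who wants to keep these axioms and trade the length of a chain against trust needs more expressive ballots. With graded ballots, her options are exactly the admissible orders, and none of them responds to the concentration of weight.

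Several cases remain open. Our proof uses ballots of unbounded length, on which a grade may be repeated. It therefore does not classify rules for ballots of bounded length, or rules that are defined only when grades are ballot positions. Fractional rules, such as that of \citet{US}, are also outside its scope. Finally, in view of Corollary~\ref{cor:local}(c), it would be useful to know how far the largest weight can be reduced when small violations of participation are tolerated.

\end{document}
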